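# Almost global contraction by arbitrarily weak open-loop inputs in generic affine nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers time-invariant or time-periodic systems that are affine in one scalar input, on a compact trapping region. First, two properties of the unforced dynamics are shown to prevent contraction by weak feedforward inputs: multistability, and volume expansion along a dominating subbundle over the attractor. Second, under a rank condition on the input channel, it is proved that there is no other obstruction. When both are absent, smooth inputs of arbitrarily small amplitude make almost all solutions converge to each other exponentially, and periodic inputs entrain all initial states outside a set of arbitrarily small measure. The best rate at vanishing amplitude is determined exactly. The rank condition is generic, and it is verified for a class of oscillators with additive input that includes the forced Duffing equation.

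## I. Introduction

A contractive, or incrementally exponentially stable (IES), system forgets its initial condition at an exponential rate [2], [3]. An input that creates this property without measuring the state synchronizes uncoupled copies of the system and makes its response repeatable.

Several sufficient conditions for the existence of such an input are known. Arkhis and Efimov [1] treat the system $\dot x=f(t,x)+u(t)G(t,x)$ when the symmetric part of the Jacobian of $G$ is uniformly sign-definite on recurrent time intervals. Their input has to be large enough to overcome the drift on those intervals. They ask which conditions allow a design when $u$ does not enter the Jacobian. Earlier methods move a reference trajectory into a region where the linearization is stable, or stabilize it by vibrations or impulses [4], [5].

Weak inputs are of special interest, since they are the ones available in weak entrainment and in non-feedback control of chaos. Small periodic signals have been observed to remove chaos from some oscillators [6], [7]. Small *feedback* can stabilize an orbit of a chaotic attractor [8], but it needs measurements. We know of no general criterion for the open-loop problem.

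This paper gives a necessary and sufficient one. Consider a time-invariant or periodic system on a compact trapping region, with an input channel satisfying a generic rank condition. Then *arbitrarily weak scalar inputs make almost all solutions converge exponentially to each other if and only if the unforced system is monostable and $\chi\le0$.* Here $\chi$ is the least volume growth rate, per dimension, along the smallest dominating subbundle over the attractor. The criterion depends only on $f$. The best rate tends to $-\chi$ as the amplitude tends to zero, and this limit can be positive for a chaotic system.

The closest results come from smooth dynamics. Mañé [9], Bonatti, Díaz and Pujals [10], and Bochi and Bonatti [11] showed that Lyapunov exponents of periodic orbits can be mixed when no domination separates them. Bochi and Morris [12] obtained the analogue of our rate formula for perturbations of a set of matrices, and the product $ghg$ in Step 3 below is taken from that circle of ideas. In those works the matrices may be perturbed at will, and the conclusion concerns one orbit or one product. Here only a scalar signal in a prescribed channel is available, and the conclusion concerns almost every initial state.

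We also use the link between chains and small controls developed by Colonius and Kliemann [13]. The passage from local contraction to almost global convergence is a constructive form of a principle for random dynamical systems; see Newman [14], where local stability is a hypothesis. The obstructions follow from a standard cone argument. The main contribution is that they are the only ones.

**Notation**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\operatorname{vol}$ the Lebesgue measure.
- $\wedge^j g$ is the $j$-th exterior power of a matrix $g$. If $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $g$, then $\|\wedge^j g\|=\sigma_1\cdots\sigma_j$.
- $\mathcal V_j$ is the manifold of nonzero products $v_1\wedge\dots\wedge v_j$. Thus $\mathcal V_1=\mathbb R^n\setminus\{0\}$.
- $[v]\in\mathbb{RP}^{n-1}$ is the line spanned by $v\neq0$.
- An arbitrary integer $r\ge0$ is fixed, and $\|u\|_r=\max_{0\le i\le r}\sup_t|u^{(i)}(t)|$.

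## II. Preliminaries

Consider the system
$$\dot x=f(t,x)+u(t)G(t,x),\qquad x\in\mathbb R^n,\quad u(t)\in\mathbb R,\tag{1}$$
where $f$ and $G$ are of class $\mathcal C^\infty$ and $1$-periodic in $t$. Time-invariant systems are included. Denote by $\phi^u_t(x)$ the solution starting from $x$ at time $0$, and put $P_u=\phi^u_1$ and $P=P_0$.

We fix a *trapping region*: a nonempty compact set $N$ on which $P$ is defined and $P(N)\subset\operatorname{int}N$. For inputs of small enough amplitude, solutions from $N$ belong to $N$ at all integer times. They also stay in a fixed ball on which the Jacobian of (1) is bounded by a constant $L$. Unless stated otherwise, all amplitudes are this small. Distances between solutions then change by a factor of at most $e^L$ per unit time. Moreover, $P_u\to P$ and $DP_u\to DP$ uniformly on $N$ as $\sup|u|\to0$.

**Definition 1.** An input makes (1) *almost globally IES* on $N$ with rate $\lambda>0$ if there is a set $\Omega$, open in $N$, with $\operatorname{vol}(N\setminus\Omega)=0$ and the following property. For each compact $K\subset\Omega$ there is $c_K$ such that
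$$|x_1(t)-x_2(t)|\le c_Ke^{-\lambda(t-t_0)}|x_1(t_0)-x_2(t_0)|,\qquad t\ge t_0\ge0,\tag{2}$$
for all solutions with $x_1(0),x_2(0)\in K$.

**Definition 2.** A *trap* is a nonempty compact set $Q\subset N$ with $P^m(Q)\subset\operatorname{int}Q$ for some $m\ge1$. The unforced system is *monostable* if any two traps intersect. In this case, $\mathcal A$ denotes the intersection of all traps.

Two distinct asymptotically stable periodic orbits, or one asymptotically stable subharmonic orbit, violate monostability. It holds, for example, if the points attracted to some fixed point of $P$, possibly a saddle, are dense in $N$. The set $\mathcal A$ may be an equilibrium, a limit cycle, a torus or a strange attractor. We call it the attractor, although in general it is only a quasi-attractor in the sense of Conley [15].

A *$\delta$-chain of length* $l\ge1$ is a sequence $x_0,\dots,x_l\in N$ with $|x_{i+1}-P(x_i)|<\delta$. Chains of other maps are defined in the same way. An invariant set is *chain transitive* if, for all $\delta>0$, any two of its points are joined by a $\delta$-chain inside it.

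**Lemma 1.** *Let the unforced system be monostable.*

1. *$\mathcal A$ is nonempty and compact, $P(\mathcal A)=\mathcal A$, and $\mathcal A\subset\operatorname{int}N$.*
2. *For each $\sigma>0$ there are $\delta>0$ and a neighborhood $Q\subset N$ of $\mathcal A$ such that $\delta$-chains starting in $Q$ stay within $\sigma$ of $\mathcal A$.*
3. *For all $\delta>0$, $x\in N$ and $y\in\mathcal A$, there are $\delta$-chains from $x$ to $y$ of every sufficiently large length. Moreover, $\mathcal A$ is chain transitive.*

*Proof.* 1) The intersection of two traps is a trap, as one sees by taking a common multiple of their exponents. By compactness, $\mathcal A\ne\emptyset$ and every neighborhood of $\mathcal A$ contains a trap. If $Q$ is a trap, so are $P(Q)$ and $N\cap P^{-1}(Q)$. Since $P$ is injective, this gives $P(\mathcal A)=\mathcal A$. Hence $\mathcal A$ lies in the interior of every trap.

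2) Take a trap $Q_0$ within $\sigma/2$ of $\mathcal A$, with exponent $m$. The set $Q=\{x\in N:P^i(x)\in Q_0,\ 0\le i<m\}$ is a trap with the same exponent. For small $\delta$, a $\delta$-chain of length $m$ from $x\in Q$ stays within $\sigma/2$ of the orbit of $x$ and ends in $Q$. The claim follows by iteration.

3) We may assume that the $\delta$-neighborhood of $P(N)$ lies in $N$. For $m\ge1$, let $R$ be the set of endpoints of the $\delta$-chains from $x$ whose lengths are multiples of $m$. This set is open and $P^m(\overline R)\subset R$. So $\overline R$ is a trap, and $y\in\mathcal A=P^m(\mathcal A)\subset R$.

Let $d$ be the greatest common divisor of the lengths of the $\delta$-chains from $y$ to $y$. Taking $x=P(y)$ and $m=d$ above gives such a chain with length congruent to $1$ modulo $d$. Thus $d=1$. These lengths are closed under addition, so they include all large integers, which proves the first assertion. Finally, by 2), fine chains between points of $\mathcal A$ stay close to $\mathcal A$. Replacing their points by nearest points of $\mathcal A$ gives arbitrarily fine chains inside $\mathcal A$. ∎

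Given continuous $DP$-invariant subbundles $E,F$ of $\mathcal A\times\mathbb R^n$, we say that $E$ *dominates* $F$ if, for some $C>0$ and $\theta\in(0,1)$,
$$\big\|DP^m(x)|_{F(x)}\big\|\,\big\|(DP^m(x)|_{E(x)})^{-1}\big\|\le C\theta^m,\qquad x\in\mathcal A,\ m\ge1.\tag{3}$$
A nonzero invariant subbundle is *dominating* if it is the whole space or dominates an invariant complement.

We use **Selgrade's theorem** [16], [13, Ch. 5], whose version for maps follows from that for flows by suspension. Since $\mathcal A$ is compact and chain transitive, there is a continuous invariant splitting $\mathbb R^n=E_1(x)\oplus\dots\oplus E_s(x)$ with these properties:

- Each $E_i$ dominates the subsequent bundles, and the dominating subbundles are exactly the sums $E_1\oplus\dots\oplus E_i$.
- The sets $\mathbb PE_i=\{(x,[v]):x\in\mathcal A,\ 0\neq v\in E_i(x)\}$ are the maximal chain transitive sets, over $\mathcal A$, of the map $(x,[v])\mapsto(P(x),[DP(x)v])$.

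From now on, $E=E_1$, $F=E_2\oplus\dots\oplus E_s$ and $k=\dim E$. If there is no domination, then $k=n$ and $F=\{0\}$.

**Definition 3.** The *leading volume exponent* of a monostable system is
$$\chi=\lim_{m\to\infty}\frac1{km}\min_{x\in\mathcal A}\log\big|\det DP^m(x)|_{E(x)}\big|.\tag{4}$$

The limit exists by superadditivity. By (3), the growth of volume per dimension in $E$ is, up to a bounded factor, at least that in any other dominating subbundle. Hence *$\chi>0$ if and only if volume expands uniformly along some dominating subbundle.*

## III. Problem statement

We ask whether, for every $\rho>0$, some input with $\|u\|_r<\rho$ makes (1) almost globally IES on $N$. The input may depend on $f$, $G$ and $N$, but not on the initial state. When the answer is positive, we also seek the limit as $\rho\to0$ of
$$\lambda^*(\rho)=\sup\{\lambda:\ \text{a smooth input with }\|u\|_r<\rho\text{ achieves the rate }\lambda\text{ in Definition 1}\}.$$

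**Remark 1.** An exceptional set has to be allowed. An unstable hyperbolic periodic point of $P$ in $N$ persists, under every weak input, as a bounded unstable solution. In that case no weak input gives (2) on all of $N$.

## IV. Main results

### A. Obstructions to contraction by weak inputs

The first result holds for every $G$ and for all measurable inputs.

**Theorem 1.**

1. *If the unforced system is not monostable, there are $\rho>0$ and two nonempty open subsets of $N$ such that, whenever $|u|\le\rho$, no solution from the first converges to a solution from the second.*
2. *If it is monostable, then for each $\eta>0$ there are $\rho,c>0$ and a neighborhood $Q\subset N$ of $\mathcal A$ such that, whenever $|u|\le\rho$ and $y\in Q$,*
$$\|D\phi^u_t(y)\|\ge ce^{(\chi-\eta)t},\qquad t\ge0.\tag{5}$$
*If $\eta<\chi$, then for such $u$ and $y$ the set $\{x\in N:|\phi^u_t(x)-\phi^u_t(y)|\to0\}$ has measure zero.*

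*Proof.* 1) Take two disjoint traps with a common exponent $m$. Their interiors are nonempty and their distance is positive. Under a weak input, a solution starting in either trap returns to it at all multiples of $m$.

2) Choose $m$ so that, on $\mathcal A$, the left side of (3) is at most $1/4$ and $|\det DP^m|_E|\ge2e^{k(\chi-\eta)m}$. For $z\in\mathcal A$, let $\pi_z$ be the projection onto $E(z)$ along $F(z)$, and let
$$\mathcal C(z)=\{v:|v-\pi_zv|\le|\pi_zv|\}.$$
There is $\kappa>0$ with the following property. If $z,z'\in\mathcal A$, $|z'-P^m(z)|\le\kappa$ and $\|B-DP^m(z)\|\le\kappa$, then
$$B\,\mathcal C(z)\subset\mathcal C(z'),\qquad |\wedge^k(\pi_{z'}B)\,\xi|\ge e^{k(\chi-\eta)m}\,|\wedge^k\pi_z\,\xi|\tag{6}$$
for all $\xi\in\mathcal V_k$ whose $k$-plane lies in $\mathcal C(z)$. Indeed, for $\kappa=0$ we have $\pi_{z'}B=B\pi_z$, so both statements hold with a margin. By compactness they persist for small $\kappa$.

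Let $\Phi_i$ be the transition map of (1) from time $im$ to time $(i+1)m$. Choose $\sigma$ and $\rho$ so small that, for each $z\in\mathcal A$, the closed ball of radius $2\sigma$ about $z$ lies in $N$, and on this ball
$$\|D\Phi_i-DP^m(z)\|\le\kappa,\qquad|\Phi_i-P^m(z)|\le\kappa-\sigma.$$
Take $Q$ and $\delta$ from Lemma 1(2). Reduce $\rho$ so that solutions sampled at integer times are $\delta$-chains.

For $y\in Q$, put $y_i=\phi^u_{im}(y)$ and choose $z_i\in\mathcal A$ within $\sigma$ of $y_i$. Then (6) applies to $(z_i,z_{i+1})$ and to every average $B$ of values of $D\Phi_i$ over the ball of radius $\sigma$ about $y_i$. Iterating (6) along $y_i$, starting from the plane $E(z_0)$, gives (5).

Now let $\eta<\chi$ and fix $l\geq0$. Let $S_l$ be the compact set of states at time $lm$ whose solutions are within $\sigma$ of $y_i$ at time $im$, for all $i\ge l$. Let $H$ be an affine plane parallel to $E(z_l)$.

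The difference of two solutions from $S_l\cap H$ is multiplied at each step by an average of $D\Phi_i$. It therefore stays in the cones $\mathcal C(z_i)$, so the map $\pi_{z_i}\circ\Phi_{i-1}\circ\dots\circ\Phi_l$ is injective on $S_l\cap H$. By (6), its Jacobian on this set is at least $e^{k(\chi-\eta)m(i-l)}$. The diameter of its image is bounded independently of $i$. By the change of variables formula, $S_l\cap H$ has zero $k$-dimensional measure.

Fubini's theorem gives $\operatorname{vol}S_l=0$. Finally, an initial state whose solution converges to $\phi^u_t(y)$ belongs to one of the null sets $(\phi^u_{lm})^{-1}(S_l)$. ∎

### B. Control design for almost global contraction

A *pulse* is a smooth input with compact support in $(0,1)$. We introduce the following tests, in which derivatives are taken with respect to the pulse, at $u=0$.

- $(T_0)$: for all distinct $x,y\in N$, the map $u\mapsto(P_u(x),P_u(y))\in\mathbb R^{2n}$ has a surjective derivative.
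- $(T_j)$, $1\le j\le n$: for all $x\in N$ and $\xi\in\mathcal V_j$, the map $u\mapsto(P_u(x),\wedge^jDP_u(x)\,\xi)\in\mathbb R^n\times\mathcal V_j$ has a surjective derivative.

**Assumption 1.** The tests $(T_0)$ and $(T_1)$ hold. In the critical case of a monostable system with $\chi=0$, the test $(T_k)$ also holds.

These tests express controllability of linear time-varying systems along unforced solutions. The test $(T_0)$ concerns two copies of (1), and $(T_1)$ concerns (1) together with one displacement vector. They impose no sign condition and allow $G$ to be constant. They also do not require that the whole matrix $DP_u(x)$ can be assigned. Section IV-C shows that they are generic.

**Theorem 2.** *Under Assumption 1, the following statements are equivalent.*

- *(a) For every $\rho>0$, a smooth input with $\|u\|_r<\rho$ makes (1) almost globally IES on $N$.*
- *(b) For all $\rho,\varepsilon>0$, a smooth periodic input with $\|u\|_r<\rho$ creates an exponentially stable periodic solution that attracts all initial states in $N$ outside a set of measure less than $\varepsilon$.*
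- *(c) For all $\rho,\varepsilon>0$, under some measurable input with $|u|\le\rho$, all solutions starting in $N$ outside a set of measure less than $\varepsilon$ converge to each other.*
- *(d) The unforced system is monostable and $\chi\le0$.*

*When they hold,*
$$\lambda^*(\rho)\ge-\chi\quad\text{for every }\rho>0,\qquad\lim_{\rho\to0}\lambda^*(\rho)=-\chi.\tag{7}$$

*Proof.* Each of (a) and (b) implies (c), and (c) implies (d) by Theorem 1. Assume (d), and fix $\rho>0$ and $x_*\in\mathcal A$.

Call a pulse *admissible* if $\|u\|_r<\rho$. A *word* is a finite concatenation of admissible pulses. A *loop* is a word of duration $\tau\ge1$ that takes $x_*$ to $x_*$, and its *matrix* is $g=D\phi^u_\tau(x_*)$. When loops are concatenated, their matrices multiply and their durations add.

**Step 1: steering.** We claim that there is an integer $\tau_0$ such that:

- (S1) any $(x,[v])\in N\times\mathbb{RP}^{n-1}$ is taken to any prescribed point of $\mathbb PE$ by a word of duration at most $\tau_0$;
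- (S2) any two points of $N$ are brought arbitrarily close to each other by suitable words.

Let $\mathcal F_u$ be one of the maps in the tests, or the projectivization of the map in $(T_1)$. Let $Z$ be a compact set on which its derivative in $u$ is surjective. A finite-dimensional space of pulses suffices for surjectivity on all of $Z$. The inverse function theorem then gives $\delta>0$ such that
$$z\in Z,\quad\operatorname{dist}(z',\mathcal F_0(z))<\delta\quad\Longrightarrow\quad z'=\mathcal F_u(z)\ \text{ for an admissible pulse }u.\tag{8}$$
Thus a word can follow a $\delta$-chain exactly, as long as the chain is in $Z$.

For (S1), take $Z=N\times\mathbb{RP}^{n-1}$. By Lemma 1(3), a $\delta$-chain leads from $(x,[v])$ to some $(x',[v'])$ with $x'\in\mathcal A$. Adjusting the last jump, we obtain $v'\notin F(x')$. By (3), the unforced orbit of this point approaches $\mathbb PE$, so a further jump lands in $\mathbb PE$. Chain transitivity of $\mathbb PE$ completes the chain to the target. A $\delta$-chain remains one when its endpoints move slightly, so compactness bounds the required length.

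For (S2), take $Z=\{(x,y)\in N^2:|x-y|\ge\eta\}$, with $\eta>0$ arbitrary. Lemma 1(3) provides chains of equal length from $x$ and from $y$ to $x_*$. Follow this pair of chains until it first leaves $Z$.

**Step 2: loops that contract $k$-dimensional volumes.** Put
$$\beta=\inf_{\text{loops}}\frac1\tau\log\|\wedge^kg\|.$$
We show that $\beta\le k\chi$ and $\beta<0$.

If $\chi=0$, apply (8) and $(T_k)$ to the compact set of pairs $(x,\xi)$ with $x\in\mathcal A$ and $\xi$ a unit element of $\wedge^kE(x)$. This gives $\gamma>0$ and, for each $x\in\mathcal A$, an admissible pulse $u$ with
$$P_u(x)=P(x),\qquad\wedge^kDP_u(x)\,\xi=e^{-\gamma}\wedge^kDP(x)\,\xi.\tag{9}$$
If $\chi<0$, take $\gamma=0$ and $u=0$, so that (9) holds again.

Fix $m$ for which the left side of (3) is at most $1/4$. Follow an orbit in $\mathcal A$ using the pulses (9). They preserve the bundle $E$. Relative to $E\oplus F$, the Jacobian over the $i$-th group of $m$ periods therefore has the form
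$$\begin{pmatrix}a_i&b_i\\0&d_i\end{pmatrix},\qquad\|a_i^{-1}\|\,\|d_i\|\le\tfrac12,\qquad\|a_i^{-1}b_i\|\le1.$$
The two bounds hold if $\rho$ is small, which we may assume from the outset. A product of such matrices has blocks $a,b,d$ with $\|a^{-1}\|\|d\|\le1$ and
$$\|a^{-1}b\|=\Big\|\sum_i(a_{i-1}\cdots a_1)^{-1}a_i^{-1}b_i\,d_{i-1}\cdots d_1\Big\|\le2.$$
The product thus equals $\operatorname{diag}(a,d)$ times a uniformly bounded matrix, and no singular value of $d$ exceeds one of $a$. The angle between $E$ and $F$ is bounded below. Hence the $k$-th exterior power of the product has norm at most $C'|\det a|$, with $C'$ independent of the number of factors.

Let $l$ be a multiple of $m$, and start from a point minimizing $|\det DP^l|_E|$ on $\mathcal A$. By (4) and (9), after $l$ periods
$$|\det a|=e^{(k\chi-\gamma)l+o(l)}.$$
By (S1), this segment can be completed to a loop by adding at most $2\tau_0$ periods. Letting $l\to\infty$ gives $\beta\le k\chi-\gamma<0$.

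**Step 3: a loop that contracts lengths.** We show that
$$\inf_{\text{loops}}\frac1\tau\log\|g\|\le\frac\beta k.\tag{10}$$
For a loop, put $s_j=\tau^{-1}\log\|\wedge^jg\|$, with $s_0=0$. Let $\mathcal K\subset\mathbb R^k$ be the closure of the set of all vectors $(s_1,\dots,s_k)$. It is compact because $|s_j|\le jL$.

Among the points of $\mathcal K$ with $s_k=\beta$, choose $s^*$ minimizing $s_1+\dots+s_k$. No other point of $\mathcal K$ is componentwise less than or equal to $s^*$.

The sequence $s^*_0,\dots,s^*_k$ is concave, since singular values are ordered. If it is linear, then $s_1^*=\beta/k$ and (10) follows. Suppose instead that
$$\Delta:=2s^*_j-s^*_{j-1}-s^*_{j+1}>0\quad\text{for some }1\le j<k.$$
Take a sequence of loops whose vectors tend to $s^*$. Repeating a loop does not increase any $s_i$. By the minimality of $s^*$, we may therefore assume that the durations tend to infinity.

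Let $g=\sum_i\sigma_ip_iq_i^\top$ be the singular value decomposition of the matrix of one of these loops. With $p=p_1\wedge\dots\wedge p_j$ and $q=q_1\wedge\dots\wedge q_j$,
$$\wedge^jg=\|\wedge^jg\|\,(pq^\top+R),\qquad\|R\|=\sigma_{j+1}/\sigma_j=e^{-\tau(\Delta+o(1))}.$$
Since $j<k$, some nonzero $w\in E(x_*)$ is orthogonal to $q_1,\dots,q_j$. By (S1), there is a loop of duration at most $\tau_0$ whose matrix $h$ satisfies $[hp_1]=[w]$. Then
$$q^\top(\wedge^jh)\,p=\det\big(q_a^\top hp_b\big)_{a,b\le j}=0,$$
because the first column vanishes. The leading term of $\wedge^j(ghg)$ is therefore zero, and
$$\|\wedge^j(ghg)\|\le3e^{jL\tau_0}\,\|R\|\,\|\wedge^jg\|^2.$$
For every index $i$ we also have $\|\wedge^i(ghg)\|\le e^{iL\tau_0}\|\wedge^ig\|^2$.

The loop with matrix $ghg$ has duration $2\tau+O(1)$. Any limit point $s'\in\mathcal K$ of the vectors of these loops thus satisfies $s'\le s^*$ and $s'_j\le s^*_j-\Delta/2$. This contradicts the choice of $s^*$ and proves (10).

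**Step 4: capturing almost all initial states.** Fix $0<\lambda<\lambda'<-\beta/k$. By (10), there is a loop, of some duration $\tau$, whose transition map $\Psi$ satisfies $\|D\Psi\|\le e^{-\lambda'\tau}$ on a closed ball $B_1\subset N$ centered at $x_*$.

Let $y\in N$. By (S2), bring the solutions from $x_*$ and $y$ very close together. By (S1), then return the first one to $x_*$. During the return their distance grows by a factor of at most $e^{L\tau_0}$. Hence some loop takes $y$ into $\operatorname{int}B_1$.

By compactness, there are finitely many loops, with transition maps $\Gamma_1,\dots,\Gamma_\nu$, such that the sets $\Gamma_i^{-1}(\operatorname{int}B_1)$ cover $N$. Choose a closed ball $B\subset B_1$ centered at $x_*$ with $\Gamma_i(B)\subset B_1$ for all $i$. Take $M$ large, put $W_i=\Psi^M\circ\Gamma_i$, and let $T_i$ be the duration of the corresponding loop. Then
$$\|DW_i\|\le e^{-\lambda T_i}\ \text{on }B,\qquad W_i(B)\subset\operatorname{int}B,\qquad N\subset\bigcup_{i=1}^\nu W_i^{-1}(\operatorname{int}B).\tag{11}$$

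The input is a concatenation of these loops, with indices $i_1,i_2,\dots$ chosen successively. Let $\Omega_l$ be the set of initial states in $N$ that lie in $\operatorname{int}B$ after $l$ loops. These sets are open in $N$ and increase with $l$. By the last property in (11), some choice of $i_{l+1}$ captures at least a fraction $1/\nu$ of the measure of $N\setminus\Omega_l$. With this choice,
$$\operatorname{vol}(N\setminus\Omega_l)\le(1-1/\nu)^l\operatorname{vol}N.\tag{12}$$
The resulting input is smooth and satisfies $\|u\|_r<\rho$, and $\Omega=\bigcup_l\Omega_l$ has full measure in $N$.

A compact set $K\subset\Omega$ lies in some $\Omega_l$. After the first $l$ loops, each loop contracts distances between solutions from $K$ by the factor $e^{-\lambda T_i}$. Any interval $[t_0,t]$ consists of such complete loops and a remainder of total length at most $(l+2)\max_iT_i$. This gives (2) and proves (a).

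For (b), take $l$ so that the right side of (12) is less than $\varepsilon$, and repeat the first $l$ loops periodically. The solution from $x_*$ is then periodic and exponentially stable, and it attracts $\Omega_l$.

**Step 5: the rate.** Steps 2 and 4 give $\lambda^*(\rho)\ge-\chi$. Conversely, fix $\eta>0$ and take $\rho$ and $Q$ from Theorem 1(2). If an input with $|u|\le\rho$ achieves the rate $\lambda$, then $\Omega$ contains a ball in $Q$. At its center, (2) gives $\|D\phi^u_t\|\le c_Ke^{-\lambda t}$. Comparison with (5) yields $\lambda\le-\chi+\eta$, which proves (7). ∎

**Remark 2.** The indices in Step 4 may also be drawn independently and uniformly. Then (12) holds in expectation, so almost every sequence works. Moreover, (11) persists under small $\mathcal C^1$ perturbations of $f$ and $G$. For each sufficiently close periodic system, the same random signal therefore gives almost global IES with probability one.

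For systems that contract areas, the criterion takes a familiar form. Call $\mathcal A$ a *hyperbolic chaotic attractor* if it carries a continuous invariant splitting into a nonzero uniformly expanded bundle and a uniformly contracted bundle.

**Corollary 1.** *Let $n\ge2$ and let $(T_0)$ and $(T_1)$ hold. Suppose that $\|\wedge^2DP^m\|\le C\theta^m$ on $N$ for some $\theta<1$, as is the case for planar systems with negative divergence. Then (a)–(c) hold if and only if the unforced system is monostable and $\mathcal A$ is not a hyperbolic chaotic attractor.*

*Proof.* Consider a monostable system. If $k\ge2$, the inequality $\|\wedge^kg\|^{1/k}\le\|\wedge^2g\|^{1/2}$ gives $\chi<0$. So $\chi\ge0$ forces $k=1$, and Assumption 1 holds. If $\chi>0$, then $E$ is uniformly expanded, and area contraction makes $F$ uniformly contracted. Conversely, the expanded bundle of a hyperbolic chaotic attractor is dominating, so $\chi>0$. Apply Theorem 2. ∎

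### C. Genericity of the rank condition

Call a time-invariant $f$ *nonresonant* if two conditions hold:

- At each equilibrium in $N$, with eigenvalues $\mu_1,\dots,\mu_n$, the numbers $0$, $\mu_a$ and $\mu_a-\mu_b$ ($a\ne b$) are pairwise distinct.
- Different equilibria in $N$ have no common eigenvalue.

This property is generic, and it implies that $N$ contains finitely many equilibria.

**Theorem 3.** *All the tests $(T_0),\dots,(T_n)$ hold:*

1. *for every $f$ and a residual set of $1$-periodic fields $G$;*
2. *for every nonresonant time-invariant $f$ and a residual set of time-invariant fields $G$.*

*Residual refers to the Whitney $\mathcal C^\infty$ topology.*

*Proof.* Put $\tilde G_t(x)=D\phi^0_t(x)^{-1}G(t,\phi^0_t(x))$. Then $P^{-1}\circ P_u$ is the time-one map of $\dot z=u(t)\tilde G_t(z)$. Its derivative in $u$ at zero is $u\mapsto\int_0^1u(t)\tilde G_t\,dt$. Consequently, $(T_0)$ holds at $(x,y)$ if the vectors $(\tilde G_t(x),\tilde G_t(y))$, $t\in[0,1]$, span $\mathbb R^{2n}$.

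If $(T_j)$ fails at $(x,\xi)$, there is $(p,M)\neq0$ such that
$$p^\top\tilde G_t(x)+\operatorname{tr}\big(M\,D\tilde G_t(x)\big)=0,\qquad t\in[0,1].\tag{13}$$
Here $M$ annihilates, under the trace pairing, the infinitesimal stabilizer of $\xi$. That stabilizer consists of the matrices that preserve the plane $V$ of $\xi$ and have zero trace on $V$. Thus $M$ maps $\mathbb R^n$ into $V$ and acts on $V$ as a scalar $c$. In particular, $M^2=cM$.

*Regular points.* Call every point regular in case 1, and call $x$ regular in case 2 if $f(x)\neq0$. Put $G_i=\partial_t^i\tilde G_t|_{t=0}$. In case 1, $G_i$ equals $\partial_t^iG$ plus terms with fewer time derivatives. In case 2, $G_i=\partial_1^iG$ in coordinates where $f=\partial_1$. In both cases, the first-order jets of $G_0,G_2,\dots,G_{2q-2}$ at a regular point can be assigned independently by choosing the jet of $G$.

The $q$-tuples that fail to span a $d$-dimensional space form a finite union of submanifolds of codimension at least $q-d+1$. By the jet and multijet transversality theorems [17, Ch. II], a residual set of $G$ avoids jet conditions whose codimension exceeds the dimension of the space of base points. Taking $q$ large excludes (13) at all regular points and gives $(T_0)$ at all pairs of distinct regular points. This proves case 1.

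*Equilibria.* Let $e$ be an equilibrium in case 2, and put $A=Df(e)$. Nonresonance gives $\mu_a\neq\mu_b+\mu_c$ for all $a,b,c$. Hence there are local coordinates centered at $e$ in which $f(x)=Ax+O(|x|^3)$. The tests do not depend on coordinates, and now
$$\tilde G_t(e)=e^{-tA}G(e),\qquad D\tilde G_t(e)=e^{-tA}DG(e)e^{tA}.$$
Write $G(e)=(b_a)$ and $DG(e)=(B_{ab})$ in a complex eigenbasis of $A$. For an open dense set of $G$, all $b_a$, all $B_{ab}$ and all nonempty partial sums of the $B_{aa}$ are nonzero. Identity (13) reads
$$\sum_ap_ab_ae^{-\mu_at}+\sum_{a\ne b}M_{ba}B_{ab}e^{-(\mu_a-\mu_b)t}+\sum_aM_{aa}B_{aa}=0.$$
The exponents are distinct, so $p=0$ and $M$ is diagonal. Since $M^2=cM$, its entries belong to $\{0,c\}$, and the constant term forces $M=0$. Thus every $(T_j)$, $j\ge1$, holds at $e$. Distinctness of the exponents also gives $(T_0)$ at pairs of equilibria.

*Mixed pairs.* Suppose that $p^\top\tilde G_t(e)+p'^\top\tilde G_t(y)\equiv0$ with $y$ regular. Let $\Pi$ be the characteristic polynomial of $-A$. The operator $\Pi(\partial_t)$ removes the first term. In coordinates rectifying $f$, the covector $p'$ therefore annihilates all the vectors $\Pi(\partial_1)\partial_1^iG(y)$, $i\ge0$. These vectors can be assigned independently, so for residual $G$ they span $\mathbb R^n$ at every regular $y$. Hence $p'=0$, and then $p=0$. ∎

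## V. Examples

### A. An input that does not enter the Jacobian

For $n\ge2$, consider
$$\mathcal Ly+\varphi(y)=p(t)+u(t),\qquad\mathcal Ly=y^{(n)}+a_{n-1}y^{(n-1)}+\dots+a_1\dot y,\tag{14}$$
with state $x=(y,\dots,y^{(n-1)})$, smooth $\varphi$, and smooth $1$-periodic $p$. Here $G$ is constant, so the design of [1] does not apply.

**Proposition 1.** *Suppose that (14) has a trapping region $N$. Suppose also that either $\varphi''$ has no zeros, or $\varphi(y)=\alpha y+\alpha'y^3$ with $\alpha'\ne0$ and $p\not\equiv0$. Then $(T_0)$, $(T_1)$ and $(T_{n-1})$ hold. Assumption 1 holds for $n\le3$, and for every $n$ outside the critical case.*

*Proof.* The linearization along an unforced solution $y$ is $\mathcal Lz+\varphi'(y)z=u$, which is controllable on every interval. A nonzero linear functional of its final state has the form $\int_0^1wu\,dt$, where $w\not\equiv0$ solves the adjoint equation $\mathcal L^*w+\varphi'(y)w=0$.

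If $(T_0)$ fails along distinct solutions $y_1,y_2$, then one such $w$ solves both adjoint equations. Its zeros are isolated, so $\varphi'(y_1)\equiv\varphi'(y_2)$ on $[0,1]$. Distinct solutions cannot agree on an interval, which excludes the case $\varphi''\neq0$. In the cubic case we get $y_1\equiv-y_2$, and adding the two equations gives $p\equiv0$. This contradiction proves $(T_0)$.

For $(T_1)$, it remains to vary the final displacement while keeping the final state fixed to first order. Take $u=\mathcal Lz+\varphi'(y)z$, where $z$ is any pulse. The variation $\zeta$ of a nonzero displacement $\delta y$ satisfies
$$\mathcal L\zeta+\varphi'(y)\zeta=-\varphi''(y)\,\delta y\,z.$$
The factor $\varphi''(y)\delta y$ is nonzero on some interval. On that interval the right side can be any smooth compactly supported function, so the final state of $\zeta$ is arbitrary.

Since $\det DP_u=e^{-a_{n-1}}$, the matrix $\wedge^{n-1}DP_u$ is identified with a constant multiple of $(DP_u)^{-\top}$. The same argument, applied to the adjoint equation, gives $(T_{n-1})$. Finally, a trapping region requires $a_{n-1}>0$, so $k=n$ implies $\chi=-a_{n-1}/n<0$. The test $(T_n)$ is thus never needed. ∎

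In particular, consider the Duffing oscillator
$$\ddot y+c\dot y+\alpha y+y^3=p(t)+u(t),\qquad c>0,\quad p\not\equiv0.$$
Large sublevel sets of $\frac12\dot y^2+\frac c2y\dot y+(\frac{c^2}4+\frac\alpha2)y^2+\frac14y^4$ are trapping regions. By Corollary 1, an arbitrarily weak additional force achieves almost global IES on a trapping region exactly when the oscillator is monostable there and $\mathcal A$ is not a hyperbolic chaotic attractor.

Suppose that the oscillator is monostable and that $\mathcal A$ contains an orbit of homoclinic tangency of a saddle. Then there is no domination, so $k=2$ and $\chi=-c/2$. Arbitrarily weak inputs achieve every rate below $c/2$. Since $\det D\phi^u_t=e^{-ct}$, no input of any amplitude achieves a rate above $c/2$.

### B. Chaotic systems on both sides of the criterion

The classical Lorenz attractor has a dominating plane field along which areas expand uniformly [18], [19]. Take a trapping region that isolates it. Either monostability fails there, or $\mathcal A$ inherits this plane field and $\chi>0$. By Theorem 1, sufficiently weak inputs cannot give almost global IES, whatever $G$ is.

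For the opposite behavior, let $D\subset\mathbb R^2$ be the closed unit disc. Let $H(t,w)$ be a smooth $1$-periodic Hamiltonian that vanishes outside $D$ and has a saddle periodic orbit with exponents $\pm\mu$. Its dynamics is otherwise arbitrary and may be chaotic. Let $\vartheta\ge0$ be smooth and vanish exactly on $D$. With $J$ the standard symplectic matrix, consider
$$\dot w=J\nabla_wH(t,w)-\vartheta(w)w,\qquad\dot z=-\omega z,\qquad0<\omega<\mu,$$
on $N=\{|w|\le2,\ |z|\le1\}$.

All solutions approach $D\times\{0\}$, so every trap meets this disc. An area-preserving homeomorphism of $D$ cannot send a nonempty proper compact subset into its relative interior. Hence every trap contains the disc, the system is monostable, and $\mathcal A=D\times\{0\}$.

On the boundary circle the exponents are $(0,0,-\omega)$, so $k\neq1$. If $k=2$, the $z$-axis would lie in $F$ on that circle and in $E$ at the saddle. This is impossible, because the $z$-directions over $\mathcal A$ form a chain transitive set. Thus $k=3$ and $\chi=-\omega/3$. For generic $G$, arbitrarily weak inputs achieve almost global IES with every rate below $\omega/3$.

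## VI. Conclusion

For time-invariant or periodic single-input systems on a compact trapping region, and under a generic rank condition, almost global contraction by arbitrarily weak open-loop inputs has exactly two obstructions. They are multistability and volume expansion along a dominating subbundle. Both belong to the unforced system, as does the limiting optimal rate $-\chi$. The criterion applies whether or not the input enters the Jacobian.

Several questions remain. The design uses the model, and the proof gives no bound on the duration of the loops or on the overshoot as the amplitude decreases. The input that captures almost every initial state need not be periodic, while the periodic inputs may leave out a set of small positive measure. Can a single weak periodic input always capture a set of full measure when condition (d) and Assumption 1 hold?
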